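# The Exact Risk of Community Recovery on the Weighted Stochastic Block Model with Unknown Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge weights carry much of the information about the communities of a network, but their distributions are seldom known. For the weighted stochastic block model, Xu, Jog and Loh gave a nonparametric algorithm with misclustering error at most $\exp(-(1+o(1))nI/(\beta K))$, where $I$ is a Rényi divergence. A bound of this form leaves a factor $e^{o(nI)}$ undetermined. We give a polynomial-time algorithm whose risk is $1+o(1)$ times that of an oracle who knows both weight distributions and the communities of all other nodes, up to a superpolynomially small term. The likelihood ratio may be unbounded and discontinuous. We also compute the exact cost of not knowing the distributions. For $L$ nearly equiprobable labels and equally likely communities, the minimax risk is asymptotic to the oracle risk with $I$ replaced by $I^2/(I+w)$, where $w=K^2L/(2(K-1)n^2)$.

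## 1 Introduction

Dividing the nodes of a network into communities is a basic task in the analysis of relational data, and the stochastic block model (SBM) is its standard benchmark. Many networks record the strength of each connection. The weighted SBM describes them with one weight distribution $P$ inside communities and another, $Q$, between communities.

Xu, Jog and Loh [14] showed that $P$ and $Q$ need not be known. Under smoothness and tail conditions, their algorithm misclusters a fraction at most $\exp(-(1+o(1))nI/(\beta K))$ of the nodes, with probability tending to one. Here $K$ is the number of communities, $\beta$ measures their imbalance, and $I$ is the Rényi divergence of order $1/2$. They observed that the cost of discretization is absorbed by the $o(1)$ term. That term can hide an unbounded factor in the number of mistakes.

In this paper, we determine the risk itself.

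1. A polynomial-time nonparametric algorithm has risk at most $(1+o(1))R^*+O(n^{-b})$ for every fixed $b$, where $R^*$ is the oracle risk. No estimator can improve on the leading constant $1$. The same analysis recovers the main theorems of [14].
2. When there are too many labels for this to be possible, we find the minimax risk over nearly uniform label distributions, again up to a factor $1+o(1)$. The estimator for this result uses exhaustive search.
3. For bounded likelihood ratios, we locate the exact recovery threshold to second order and attain it without knowing $P$ or $Q$.

To our knowledge, earlier guarantees for unknown nonparametric weight distributions identify only the leading term of the logarithm of the risk.

Section 2 defines the problem and reviews earlier work. Section 3 describes the algorithm. Sections 4 and 5 state the results, Section 6 outlines the analysis, and Section 7 lists open questions. The appendices contain the proofs.

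## 2 Model and problem formulation

### 2.1 Model definition

The constants $K\ge2$ and $\beta\ge1$ are fixed and known. All other parameters may depend on $n$.

**Definition 2.1.** Given $\sigma_0:[n]\to[K]$ and distributions $P,Q$ on $\mathbb R$, the weights $A_{uv}=A_{vu}$, $u<v$, are independent. Their law is $P$ if $\sigma_0(u)=\sigma_0(v)$ and $Q$ otherwise. Weight zero denotes an absent edge.

In the *fixed design*, each community has at least $n/(\beta K)$ nodes. In the *random design*, the $\sigma_0(u)$ are i.i.d. from an unknown $\pi$ with $\min_k\pi_k\ge1/(\beta K)$.

Let $I=-2\log\int\sqrt{dP\,dQ}$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We assume throughout that $I\to0$ and $nI\to\infty$. Put $m=(P+Q)/2$, and define the *contrast* $r\in[-1,1]$ by $dP=(1+r)\,dm$ and $dQ=(1-r)\,dm$. With $\|\cdot\|$ the norm of $L^2(m)$,
$$\int r\,dm=0,\qquad \|r\|^2\le h^2(P,Q)\le2\|r\|^2,\qquad I=(1+o(1))h^2(P,Q).\tag{2.1}$$
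The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2 Community estimation

#### 2.2.1 Misclustering error rate

The loss is
$$l(\hat\sigma,\sigma_0)=\min_{\tau\in S_K}\frac1n\,|\{u:\tau(\hat\sigma(u))\ne\sigma_0(u)\}|,$$
and the risk is its expectation. In the random design, the *oracle risk* $R^*$ is the smallest probability of error in guessing $\sigma_0(1)$ from $A,P,Q,\pi$ and $(\sigma_0(v))_{v\ne1}$. This genie-aided test is a familiar benchmark [1, 16].

For binary edges, Zhang and Zhou [16] found the minimax exponent, and Gao et al. [6] attained it efficiently. Finer results exist in that setting. Fei and Chen [4] bound the remainder in the exponent. Zhou and Li [18] determine the risk up to a constant factor. Mossel, Neeman and Sly [12] attain the optimal accuracy for two communities at bounded degree and large signal. The recent algorithms of [10, 17] also concern binary edges.

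For non-binary edges, Yun and Proutiere [15] and Ariu et al. [2] obtain the instance-optimal exponent with finitely many labels. Avrachenkov et al. [3] allow arbitrary but known distributions, and determine the exponent.

#### 2.2.2 Exact recovery

Exact recovery means that $l(\hat\sigma,\sigma_0)=0$ with probability tending to one. For balanced communities, the first-order threshold is $nI=K\log n$ [3, 14]. For two communities and binary edges, Mossel, Neeman and Sly [11] give a necessary and sufficient condition that also decides the critical case.

## 3 Recovery algorithm

### 3.1 Algorithm overview

The algorithm discretizes the weights, finds a rough clustering, makes its error exponentially small, and then classifies each node by an estimated likelihood ratio.

Discretization and initialization from an informative binary subnetwork come from [14]. Leave-one-out refinement and consensus come from [6], and the use of two halves follows Lei and Zhu [9]. Unlike [14], we may use far more than $nI$ bins, and we shrink the estimated contrast by a data-dependent amount.

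### 3.2 Transformation and discretization

Fix a partition of $\mathbb R$ into bins $1,\dots,L$, and label each pair by the bin of its weight. The default choice is $L=\lceil\sqrt n\rceil$, with first bin $\{0\}$. The other default bins are the preimages of $L-1$ equal subintervals of $[0,1]$ under the Cauchy CDF $\Phi$, with $0$ removed. A *run* is a union of consecutive bins.

Write $P^L,Q^L$ for the label distributions, $I_L$ for their divergence, and $r_L$ for their contrast. Thus $r_L$ is the $m$-average of $r$ on each bin.

For a clustering $\sigma$ of a node set $V$, let $\lambda_\sigma$ be the fraction of pairs that lie within clusters. Let $\hat P^\sigma$ and $\hat Q^\sigma$ be the empirical label distributions within and between clusters, and let $\hat M$ be that of all pairs in $V$. With $0/0=0$, define
$$T(\sigma)=\lambda_\sigma(1-\lambda_\sigma)\sum_l\frac{(\hat P^\sigma_l-\hat Q^\sigma_l)^2}{\hat M_l},\qquad \hat r^\sigma=\frac{\hat P^\sigma-\hat Q^\sigma}{\hat P^\sigma+\hat Q^\sigma}.$$
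We view $\hat r^\sigma$ as a function on $\mathbb R$ that is constant on bins. Call $\sigma$ *balanced* if every cluster has at least $|V|/(2\beta K)$ nodes.

### 3.3 Initialization

**Algorithm 3.1** (input: the network on $V$).

1. For each run $J$ and each $t\in[n]$, form the binary network $\mathbf 1(A_{uv}\in J)$. Zero out the rows and columns of degree at least $t$, and take a best rank-$K$ approximation.
2. For each such matrix and each choice of $K$ rows, assign every node to its nearest chosen row. Add this clustering to a list.
3. Output a balanced clustering on the list that maximizes $T$.

### 3.4 Refinement and consensus

Given a clustering $\sigma$ of $V$ and $\kappa\in(0,1/2]$, the *vote* of a node $u\notin V$ is
$$\arg\max_k\Big\{\log|\sigma^{-1}(k)|+\sum_{v:\sigma(v)=k}\hat f(A_{uv})\Big\},\qquad \hat f=\log\frac{1+(1-\kappa)\hat r^\sigma}{1-(1-\kappa)\hat r^\sigma}.$$

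**Algorithm 3.2.** Perform steps 1–3 for each node $u$.

1. Split $[n]\setminus\{u\}$ at random into halves $V_1,V_2$. Apply Algorithm 3.1 to each, obtaining $\sigma_1,\sigma_2$.
2. Label $V_2$ by votes from $\sigma_1$, with $\kappa=1/2$. Rename the clusters of $\sigma_2$ to agree best with these labels. Label $V_1$ by votes from $\sigma_2$, with $\kappa=1/2$. Call the combined labeling $\tilde\sigma_u$.
3. Let $\hat d=\min\{nh^2(\hat P^{\tilde\sigma_u},\hat Q^{\tilde\sigma_u}),\log n\}$. Compute the vote of $u$ from $\tilde\sigma_u$, with $\kappa=\frac12\exp(-\hat d^{\,2/3})$.

Finally, rename the clusters of each $\tilde\sigma_u$ to agree best with $\tilde\sigma_1$, and let $\hat\sigma(u)$ be the renamed vote of $u$.

If a step is undefined, the output is arbitrary. For fixed $K$, the running time is polynomial in $n$ and $L$.

## 4 Analysis of misclustering error

### 4.1 Rate of convergence

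Fix $\epsilon\in(0,1/2)$.

**Regularity conditions:**

- **C1.** $L\le n^{1-\epsilon}$ and $\|r-r_L\|^2\le n^{-\epsilon}I$.
- **C2.** Some run $J$ satisfies $n(\sqrt{P(J)}-\sqrt{Q(J)})^2\to\infty$.
- **C3.** Either $\pi$ is uniform, or $\mathrm{KL}(P\|Q)\vee\mathrm{KL}(Q\|P)\le I/\epsilon$.

Condition C1 asks for some polynomial rate of approximation of the contrast. Condition C2 is used only for initialization.

**Theorem 4.1.** *Assume C1 and C2, fix $b>0$, and let $\hat\sigma$ be the output of Algorithm 3.2.*

*(a) In the fixed design, $\mathbb E\,l(\hat\sigma,\sigma_0)\le C\exp\big(-\frac{nI}{\beta K}\big)+O(n^{-b})$.*

*(b) In the random design, if C3 also holds, then*
$$\mathbb E\,l(\hat\sigma,\sigma_0)\le(1+o(1))R^*+O(n^{-b}).$$

The proof shows that $R^*\ge n^{-C}$ when $nI=O(\log n)$, so the last term is then negligible. This covers the whole range in which exact recovery can fail.

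#### 4.1.1 Examples

Let $P=P_0\delta_0+(1-P_0)p$ and $Q=Q_0\delta_0+(1-Q_0)q$, where $P_0,Q_0<1$ and $p,q$ are positive densities. Put $H=h^2(p,q)$.

**Proposition 4.1.** *Fix $\nu\ge0$. Suppose $p$ and $q$, and their absolute moments of order $2\nu+1$, are bounded by a constant. Suppose the total variation of $\log(p/q)$ on $[-x,x]$ is at most $C\sqrt H\,x^\nu$ for all $x\ge1$. Then the default bins satisfy C1 and C2 for some $\epsilon$ and all large $n$.*

This covers Gaussian ($\nu=2$) and Laplace ($\nu=1$) weights whose location and log-scale lie in a compact set, whether $H\to0$ or $H=\Theta(1)$. For these families, C3 holds for every $\pi$ when $P_0\asymp Q_0$ and $1-P_0\asymp1-Q_0$.

#### 4.1.2 Additional discussion of assumptions

Theorems 4.1 and 4.2 of [14] follow from part (a). Under their assumptions, a slowly growing $L\le\sqrt n$ satisfies $L=o(nI)$ and $I_L=(1-o(1))I$ [14, Propositions 6.2, 6.3, B.1 and B.2].

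Regard the discretized network as the model. Then C1 is trivial, and C2 holds for a single bin. Hence $\mathbb E\,l\le Ce^{-nI_L/(\beta K)}+O(n^{-2})$. Since a nonzero loss is at least $1/n$, Markov's inequality gives the bound in probability of [14].

### 4.2 Lower bound

**Theorem 4.2.** *In the random design, every estimator, even one that knows $P,Q,\pi$, satisfies*
$$\mathbb E\,l(\hat\sigma,\sigma_0)\ge(1-o(1))R^*-e^{-n^{1/5}}.$$

Thus, in Theorem 4.1(b) with $nI=O(\log n)$, the risk of our algorithm is asymptotic to the Bayes risk with known parameters.

### 4.3 The cost of unknown distributions

Some restriction on $L$ is necessary. Call a distribution $P$ on $[L]$ *flat* if $|LP_l-1|\le n^{-1/4}$ for all $l$. Let $\mathcal P(L,I_0)$ be the set of flat pairs with $I_0\le I\le2I_0$. Define
$$w=\frac{K^2L}{2(K-1)n^2},\qquad I_{\rm eff}=\frac{I_0^2}{I_0+w},\qquad \rho_n(x)=\frac{(K-1)e^{-nx/K}}{\sqrt{4\pi nx/K}}.$$

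**Theorem 4.3.** *Consider the random design with equally likely communities. Suppose $L\ge2$, $nI_{\rm eff}\to\infty$, and $nI_0\le(\log n)^b$ for a fixed $b$. Then*
$$\inf_{\hat\sigma}\sup_{(P,Q)\in\mathcal P(L,I_0)}\mathbb E\,l(\hat\sigma,\sigma_0)=(1+o(1))\,\rho_n(I_{\rm eff}),$$
*whereas $\sup_{\mathcal P(L,I_0)}R^*=(1+o(1))\rho_n(I_0)$.*

The formula has four regimes.

| Number of labels | Minimax risk |
|---|---|
| $L=o(n)$ | asymptotic to the oracle risk |
| $L/n\to x$ | larger by the factor $\exp\big(\frac{Kx}{2(K-1)}\big)$ |
| $L/(n^2I_0)\to x$ | oracle exponent divided by $1+\frac{K^2x}{2(K-1)}$ |
| $n^2I_0\ll L\ll n^3I_0^2$ | exponent asymptotic to $\frac{2(K-1)n^3I_0^2}{K^3L}$ |

In particular, the oracle risk is attainable on this class if and only if $L=o(n)$. The form of $I_{\rm eff}$ parallels the effective signal-to-noise ratio of high-dimensional Gaussian mixtures; see Giraud and Verzelen [7] and Ndaoud [13].

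## 5 Exact recovery thresholds

**Theorem 5.1.** *Consider the random design with equally likely communities. Assume C1, C2 and $|\log(dP/dQ)|\le C$. If*
$$\frac{nI}K-\log n+\frac12\log\log n\to+\infty,$$
*then Algorithm 3.2 achieves exact recovery. Otherwise no estimator does, even with $P$ and $Q$ known.*

## 6 Proof sketch: Recovery algorithm

Below, $V$ is $[n]\setminus\{u\}$ or one of its random halves. By Hoeffding's inequality, outside an event of probability $e^{-c\sqrt n}$, the community proportions in $V$ are within $O(n^{-1/4})$ of those in $[n]$ (fixed design) or of $\pi$ (random design). We condition on such $V$ and $\sigma_0|_V$. The *error* $\gamma$ of a clustering of $V$ is its loss on $V$, and its clusters are named so as to attain this loss.

### 6.1 Analysis of initialization and estimation

**Proposition 6.1.** *Under C1 and C2, Algorithm 3.1 has error $o(1)$ with probability $1-O(n^{-b})$, for every fixed $b$.*

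**Proposition 6.2.** *Assume C1. With probability at least $1-e^{-\sqrt n}$, every balanced $\sigma$ satisfies*
$$\|\hat r^\sigma-r\|\le\theta\sqrt I,\qquad\Big|\int\hat r^\sigma dm\Big|\le\theta I,\tag{6.1}$$
*and $|h(\hat P^\sigma,\hat Q^\sigma)-h(P^L,Q^L)|\le\theta\sqrt I$. Here $\theta=C(\gamma^{1/4}+n^{-\epsilon/2})$, and $\gamma$ is the error of $\sigma$.*

### 6.2 Analysis of a single vote

Fix $\sigma$ and $\hat r^\sigma$, and let $u\notin V$. Let $\mu_j$ be the law of $(A_{uv})_{v\in V}$ when $\sigma_0(u)=j$. For $j\ne k$, put $a_v=\mathbf 1(\sigma_0(v)=j)-\mathbf 1(\sigma_0(v)=k)$, and define $\hat a_v$ likewise from $\sigma$. With $f=\log(dP/dQ)$, set
$$\Lambda=\log\frac{d\mu_j}{d\mu_k}=\sum_va_vf(A_{uv}),\qquad\hat\Lambda=\sum_v\hat a_v\hat f(A_{uv}).$$
For $s\in[\epsilon/2,1-\epsilon/2]$ and $x\in\{0,\frac12,1\}$, define
$$Z(x)=\mathbb E_{\mu_j}\exp\big(-s[(1-x)\Lambda+x\hat\Lambda]\big),$$
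with $0\cdot\infty=0$.

**Proposition 6.3.** *Suppose $\sigma$ has error $\gamma$ and (6.1) holds with $\theta\le1$.*

*(a) We have $|Z(x)/Z(0)-1|\le e^\Delta-1$, where $\Delta=CnI\big(\kappa^{\epsilon/4}+\kappa^{-3}(\theta+\gamma)\big)$.*

*(b) If $s=\kappa=1/2$ and $\theta+\gamma\to0$, then $Z(1)\le e^{-cnI}$.*

A Chernoff bound uses only $Z(1)$ and loses the prefactor of the risk. We use instead the identity
$$\mathbb E_{\mu_j}\big(e^{-s\hat\Lambda/2}-e^{-s\Lambda/2}\big)^2=Z(1)-2Z(\tfrac12)+Z(0).\tag{6.2}$$
Its right side is much smaller than the oracle risk. So, apart from an event of negligible probability, the vote differs from the oracle's decision only when that decision is nearly a tie. Such differences cost almost nothing.

## 7 Conclusion

We have shown that nonparametric clustering can match the oracle risk, including its constant, and we have computed the cost when there are too many labels. Three questions remain.

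1. The estimator in Theorem 4.3 takes exponential time. The computational gap for multilayer models [8] suggests that efficient algorithms need a condition such as C2.
2. Theorem 4.3 treats flat distributions and polylogarithmic $nI_0$. We do not know the corresponding formula for sparse networks with highly informative labels.
3. Theorem 4.1 does not identify the risk when it is superpolynomially small.

## A Proofs of propositions in Section 6

A balanced $\sigma$ has $\lambda_\sigma\in[c,1-c]$. For fixed $\sigma$,
$$\mathbb E\hat P^\sigma=\alpha P^L+(1-\alpha)Q^L,\qquad\mathbb E\hat Q^\sigma=\alpha'P^L+(1-\alpha')Q^L,$$
where $\alpha,\alpha'\in[0,1]$ satisfy $1-\alpha\le C\gamma$ and $\alpha'\le C\gamma$. Put
$$c_\sigma=\alpha-\alpha',\qquad \varrho_\sigma=|c_\sigma|\sqrt{\frac{\lambda_\sigma(1-\lambda_\sigma)}{\lambda_{\sigma_0}(1-\lambda_{\sigma_0})}},\qquad t_\sigma=n\sqrt\gamma+\sqrt n.$$

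### A.1 Lemmas

**Lemma A.1.** *For balanced clusterings, $\varrho_\sigma\to1$ if and only if $\gamma\to0$.*

*Proof.* Sufficiency is clear. For a uniformly random pair, let $U$ and $U_0$ indicate that it lies within a cluster of $\sigma$ and of $\sigma_0$, respectively. Then $\varrho_\sigma^2$ is their squared correlation, which equals
$$c_\sigma\big[\mathbb P(U=1\mid U_0=1)-\mathbb P(U=1\mid U_0=0)\big].$$
Both factors lie in $[-1,1]$, and the first probability is at least $1/K-o(1)$. So $\varrho_\sigma\to1$ forces the two probabilities to tend to $1$ and $0$. Each community then lies almost entirely in one cluster, and these clusters are distinct. ∎

**Lemma A.2.** *For each balanced $\sigma$, let $E_\sigma$ be an event determined by the within-cluster and between-cluster label counts. Suppose its probability is at most $Ce^{-C_1t_\sigma}$ when the counts are replaced by independent Poisson variables with the same means. If $C_1$ is a large enough constant, then $\mathbb P(\bigcup_\sigma E_\sigma)\le e^{-\sqrt n}$.*

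*Proof.* The values of $(U,U_0)$ divide the pairs into four classes, each with i.i.d. labels. Replacing each class size by a Poisson variable with that mean makes the counts independent Poisson. The four sizes equal their means with probability at least $(en)^{-4}$. Hence the true probabilities are at most $(en)^4$ times the Poisson ones.

There are at most $K!(eK/\gamma)^{\gamma n}\le K!e^{Cn\sqrt\gamma}$ clusterings with error $\gamma$. Sum over the at most $n$ values of $\gamma$. ∎

If $X$ is Poisson with mean $\mu$, the Chernoff bound gives $\mathbb P(|\sqrt X-\sqrt\mu|\ge x)\le2e^{-x^2}$. Hence $\mathbb Ee^{(\sqrt X-\sqrt\mu)^2/2}\le3$. By Lemma A.2, with probability at least $1-e^{-\sqrt n}$, all balanced $\sigma$ satisfy
$$h^2(\hat P^\sigma,\mathbb E\hat P^\sigma)+h^2(\hat Q^\sigma,\mathbb E\hat Q^\sigma)\le C(L+t_\sigma)/n^2.\tag{A.1}$$
Also, C1 and (2.1) give $h^2(P^L,Q^L)\asymp I$.

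### A.2 Proof of Proposition 6.1

We use Lemma 5 of [6]. Consider an undirected graph with independent edges and a symmetric matrix $M$ of edge probabilities, all at most $\bar p$. For each $b$, there are a constant $C$ and a deterministic degree threshold such that the trimmed adjacency matrix is within $C\sqrt{n\bar p+1}$ of $M$ in operator norm, with probability $1-O(n^{-b})$.

Apply this to the run in C2, with $\bar p=P(J)\vee Q(J)$. Since $M$ has rank at most $K$ and $n\bar p\to\infty$, the rank-$K$ approximation has squared Frobenius error $O(n\bar p)$. Rows of $M$ from different communities are at squared distance at least $D^2=cn(P(J)-Q(J))^2$, and $n\bar p=o(nD^2)$ by C2.

The most accurate row of each community therefore has error $o(D)$. With these $K$ rows chosen, every row with error below $D/4$ is assigned correctly. So the list contains a balanced clustering with error $o(1)$.

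Next, (A.1) and the joint convexity of $h^2$ show that $\hat P^\sigma$ is within Hellinger distance $Cn^{-1/2}$ of $\alpha\hat P^{\sigma_0}+(1-\alpha)\hat Q^{\sigma_0}$. The same holds for $\hat Q^\sigma$, with $\alpha'$. All these distributions are at most $C\hat M$, and any two such distributions satisfy $\sum_l(x_l-y_l)^2/\hat M_l\le Ch^2(x,y)$. Therefore, uniformly in $\sigma$,
$$\sqrt{T(\sigma)}=\varrho_\sigma\sqrt{T(\sigma_0)}+O(n^{-1/2}).$$
Moreover, $T(\sigma_0)\ge ch^2(\hat P^{\sigma_0},\hat Q^{\sigma_0})\ge c'I\gg1/n$. The maximizer thus has $\varrho_\sigma\to1$, and Lemma A.1 applies. ∎

### A.3 Proof of Proposition 6.2

Drop the superscript $\sigma$. By (A.1), convexity and $nI\ge1$,
$$\eta^2:=h^2(\hat P,P^L)+h^2(\hat Q,Q^L)\le C\Big(\gamma I+\frac{L+t_\sigma}{n^2}\Big)\le C(\sqrt\gamma+n^{-\epsilon})I.$$
The triangle inequality gives the last claim of the proposition.

On bin $l$, we have $r_L=\cos2\phi$, where $\phi$ is the polar angle of $z_l=(\sqrt{P^L_l},\sqrt{Q^L_l})$. Define $\hat z_l$ and $\hat\phi$ likewise. Then
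$$|\hat r-r_L|\le2|\sin(\hat\phi-\phi)|\le2|\hat z_l-z_l|/|z_l|.$$
The outer inequality also holds if $\hat z_l=0$. The bin has $m$-mass $|z_l|^2/2$, so $\|\hat r-r_L\|^2\le2\eta^2$. With C1, this proves the first bound in (6.1).

Let $\hat m=(\hat P+\hat Q)/2$. Since $\sum_l\hat m_l\hat r_l=0$, Cauchy–Schwarz gives
$$\Big|\int\hat r\,dm\Big|\le\eta\big(\|\hat r\|+\|\hat r\|_{L^2(\hat m)}\big)\le C\eta\sqrt I.$$
The last step uses $\|\hat r\|_{L^2(\hat m)}\le h(\hat P,\hat Q)$. ∎

### A.4 Proof of Proposition 6.3

Let $W(y)=(1-y)/(1+y)$ and $s'=s(1-x)$. By independence, $Z(x)=\prod_vZ_v(x)$, where
$$Z_v(x)=\int F(r)\,G((1-\kappa)\hat r)\,dm,\qquad G=W^{sx\hat a_v}.$$
Here $F(r)=(1+a_vr)^{1-s'}(1-a_vr)^{s'}$ if $a_v\ne0$, and $F(r)=1-r$ if $a_v=0$.

In each case $0\le F\le2$ and $F(r)=1+F'(0)r+O(r^2)$. Thus $\int F(r)\,dm=1+O(I)$, and in particular $Z_v(0)\ge1/2$. On $[-1+\kappa,1-\kappa]$ we have $|G''|\le C\kappa^{-3}$. For $y,y'$ in this interval, it follows that
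$$F(r)\big(G(y)-G(y')\big)=G'(0)(y-y')+O\big(\kappa^{-3}|y-y'|(|r|+|y|+|y'|)\big).\tag{A.2}$$

*Misplaced nodes.* Integrate (A.2) with $y=(1-\kappa)\hat r$ and $y'=0$. By (6.1), $|Z_v(x)-Z_v(0)|\le C\kappa^{-3}I$. There are at most $\gamma n$ such nodes.

*Correctly placed nodes.* If $a_v=0$, then $Z_v(x)=1$. By symmetry, we may otherwise assume $a_v=1$. Integrate (A.2) with $y=(1-\kappa)\hat r$ and $y'=(1-\kappa)r$. By (6.1) and Cauchy–Schwarz, replacing $\hat r$ by $r$ changes $Z_v(x)$ by at most $C\kappa^{-3}\theta I$. It remains to compare
$$g_\kappa(r)=(1+r)^{1-s'}(1-r)^{s'}W((1-\kappa)r)^{sx}\quad\text{with}\quad g_0(r)=(1+r)^{1-s}(1-r)^s.$$
For $|r|\le1/2$, Taylor expansion gives $g_\kappa-g_0=2sx\kappa r+O(\kappa r^2)$. For $|r|>1/2$, there are three cases.

- If $1-|r|\ge\sqrt\kappa$, then $g_\kappa/g_0=1+O(\sqrt\kappa)$.
- If $r>0$ and $1-r<\sqrt\kappa$, both functions are at most $C\kappa^{s/2}$.
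- If $r<0$ and $1+r<\sqrt\kappa$, both are at most $2(1+r)^{1-s}\le2\kappa^{(1-s)/2}$.

Hence $|g_\kappa-g_0-2sx\kappa r|\le C\kappa^{\epsilon/4}r^2$ on $[-1,1]$. The linear term integrates to zero, so
$$|Z_v(x)-Z_v(0)|\le CI(\kappa^{\epsilon/4}+\kappa^{-3}\theta).$$
Altogether $\sum_v|Z_v(x)/Z_v(0)-1|\le\Delta$, which proves (a).

For (b), put $y=r/2$. The inequality $(1+y)^3-(1+2y)^2(1-y)=y^2(3+5y)\ge y^2/2$ implies
$$(1+r)W(r/2)^{1/2}\le1+r/2-r^2/36.$$
So each of the at least $cn$ correctly placed nodes with $a_v\ne0$ has $Z_v(1)\le1-\|r\|^2/36+C\theta I$. The misplaced nodes contribute a factor at most $e^{C\gamma nI}$. ∎

## B Proof of Theorem 4.1

**Step 1: the clusterings $\tilde\sigma_u$.** Condition on the network inside $V_1$, and suppose the conclusions of Propositions 6.1 and 6.2 hold there. The votes of the nodes of $V_2$ are then independent. By Proposition 6.3(b) and Markov's inequality, each is wrong or tied with probability at most $Ce^{-cnI}$.

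The same holds with the halves exchanged. The renaming is correct whenever both labelings of $V_2$ have error $o(1)$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-b})$, every $\tilde\sigma_u$ has error
$$\gamma\le Ce^{-cnI}+n^{-1/4}\tag{B.1}$$
and satisfies the bounds of Proposition 6.2.

On this event, consensus aligns all the $\tilde\sigma_u$ with $\sigma_0$ up to one common permutation. It therefore suffices to bound the error probability of one vote. We condition on the network without $u$, its labels, and the random split, and assume that the bounds just stated hold for $\tilde\sigma_u$. Write $n_j$ for the community sizes without $u$.

Let $d=\min(nI,\log n)$. Then $\theta+\gamma\le Ce^{-cd}$ and $\hat d\asymp d$. Thus $\log(1/\kappa)\asymp d^{2/3}$, and
$$\Delta\le CnI\exp(-cd^{2/3}).\tag{B.2}$$

**Step 2: part (a).** Take $s=1/2$. A node of community $j$ votes for $k$ with probability at most
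$$CZ(1)\le C\exp\big(\Delta-(n_j+n_k)I/2\big).$$
If $nI>C_2\log n$ for a large constant $C_2$, this is $O(n^{-b})$, because $\Delta=o(nI)$. Both parts of the theorem follow in that case. Otherwise $d\asymp nI$, so $\Delta\to0$, and part (a) follows. From now on, assume $nI\le C_2\log n$.

**Step 3: a lower bound for the oracle.** In the random design, $\sigma_0(u)\sim\pi$ is independent of the conditioning. The conditional oracle error is $\mathcal R=1-\int\max_j\pi_j\mu_j$, and $\mathbb E\mathcal R=R^*$. For $j\ne k$,
$$\mathcal R\ge\int\min(\pi_j\mu_j,\pi_k\mu_k).\tag{B.3}$$
Let $Y$ be the product probability measure $\mu_j^{1-s}\mu_k^s/Z(0)$. By Jensen's inequality,
$$\int\min(\mu_j,\mu_k)=Z(0)\,\mathbb E_Y\min(e^{s\Lambda},e^{-(1-s)\Lambda})\ge Z(0)e^{-\mathbb E_Y|\Lambda|}.\tag{B.4}$$
Since $(1\pm r)^{1-s}(1\mp r)^sf^2\le Cr^2$, we have $\mathrm{Var}_Y\Lambda\le CnI$. We choose $s$ to make the mean small.

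If $\pi$ is uniform, take $s=1/2$. As $\sqrt{1-r^2}\,f=2r+O(r^2)$, we get $|\mathbb E_Y\Lambda|\le C|n_j-n_k|I=o(1)$.

Otherwise, consider the convex function $\psi(s)=\log Z(0)$. Jensen's inequality and C3 give
$$\psi(s)\ge-\min(s,1-s)(n_j+n_k)I/\epsilon.$$
So $\psi(\epsilon/2)$ and $\psi(1-\epsilon/2)$ are at least $\psi(1/2)$. Hence $\psi$ has a stationary point in $[\epsilon/2,1-\epsilon/2]$, and there $\mathbb E_Y\Lambda=0$.

In both cases,
$$Z(0)\le e^{C\sqrt{nI}}\,\mathcal R.\tag{B.5}$$
Since $Z(0)\ge e^{-CnI}$, this also gives $R^*\ge n^{-C}$.

**Step 4: comparison with the oracle.** Let $\omega=\log(\pi_j/\pi_k)$, and let $\hat\omega$ be the corresponding log-ratio of cluster sizes in $\tilde\sigma_u$. The conditional error of the vote exceeds $\mathcal R$ by at most
$$\sum_{j\ne k}\int(\pi_j\mu_j-\pi_k\mu_k)_+\,\mathbf 1(\hat\Lambda+\hat\omega\le0).$$
Put $\xi=1/(nI)$. By (B.3), the region $\Lambda+\omega\le\xi$ contributes at most $(e^\xi-1)\mathcal R$ to each term.

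By (B.1), $|\hat\omega-\omega|\le\xi/2$ for large $n$. In the remaining region, therefore, $\hat\Lambda\le-\hat\omega$ and $\Lambda\ge-\hat\omega+\xi/2$. This implies $e^{-s\hat\Lambda/2}-e^{-s\Lambda/2}\ge c\xi$. By (6.2) and Proposition 6.3(a), the region has $\mu_j$-measure at most $C\xi^{-2}\Delta Z(0)$. By (B.2) and (B.5), this is at most
$$C(nI)^3\exp\big(C\sqrt{nI}-c(nI)^{2/3}\big)\mathcal R=o(\mathcal R).$$
Taking expectations proves part (b). ∎

## C Proof of Proposition 4.1

Let $\bar p=1-(P_0+Q_0)/2$. Since $H\le2$,
$$h^2(P,Q)\ge\big(\sqrt{1-P_0}-\sqrt{1-Q_0}\big)^2+\sqrt{(1-P_0)(1-Q_0)}\,H\ge\bar pH.$$
Away from zero, $m$ has density at most $\bar p(p+q)$, and $r$ is a $1$-Lipschitz function of $\log(p/q)$.

Take any partition into $\{0\}$ and intervals (with $0$ removed) of $\Phi$-measure at most $2/L'$, where $L'$ is large. Let $x=(L')^{1/(2\nu+3)}$. The intervals that meet $[-x,x]$ lie in $[-2x,2x]$ and have length at most $Cx^2/L'$. By the variation bound, they contribute at most $C\bar pHx^{2\nu+2}/L'$ to the squared approximation error of $r$.

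On the other intervals, approximate $r$ by the constant $r(1)$. They contribute at most
$$C\bar pH\int_{|y|>x}|y|^{2\nu}(p+q)\,dy\le C\bar pH/x.$$
The total is at most $CI(L')^{-1/(2\nu+3)}$. Taking $L'=L$ gives C1.

Now group the default bins into $L'$ nearly equal runs and $\{0\}$, with $L'$ a large constant. This partition retains half of $\|r\|^2$. By (2.1), one of its cells satisfies $(\sqrt{P(J)}-\sqrt{Q(J)})^2\ge cI$, which gives C2. ∎

## D Proof of Theorem 4.2

Let $d_\tau$ be the fraction of nodes on which $\tau\circ\hat\sigma$ and $\sigma_0$ differ. Sample $\lceil\sqrt n\rceil$ nodes independently and uniformly, and let $\hat\tau$ minimize the disagreement on the sample. Outside an event of probability $e^{-n^{1/5}}$, the sample estimates every $d_\tau$ within $n^{-1/8}$, and every community has at least $cn$ nodes.

If $\tau\ne\tau'$, there is a community in which each node is wrong under $\tau$ or under $\tau'$. So $d_\tau+d_{\tau'}\ge c$. Thus either $d_{\hat\tau}=l$, or $l\ge c/3$ and $d_{\hat\tau}\le l+2n^{-1/8}$. In both cases, $d_{\hat\tau}\le(1+o(1))l$.

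For $u$ outside the sample, $\hat\tau(\hat\sigma(u))$ uses only $A$, the other labels, and independent randomness. It is therefore wrong with probability at least $R^*$. Hence $\mathbb Ed_{\hat\tau}\ge(1-o(1))R^*$. ∎

The same proof applies when $(P,Q)$ is drawn from a prior, independently of $\sigma_0$. In that case, $R^*$ is replaced by the error of an oracle who knows the prior and the other labels.

## E Proof of Theorem 4.3

The hypotheses imply $L=o(n^3I_0^2)$, so $L\le n(\log n)^{2b}$. Events of probability $e^{-n^c}$ are negligible compared with $\rho_n(I_0)$, and we discard them without further comment. Write $x\approx y$ for $x=(1+O(n^{-c}))y$.

Let $\langle x,y\rangle_L=L^{-1}\sum_lx_ly_l$, with norm $\|\cdot\|_L$, and let $\delta=L(P-Q)$. Flat pairs satisfy $\|\delta\|_L^2=4I(1+O(n^{-1/4}))$.

We use Cramér's theorem in the form of Feller [5]. Let $S$ be a sum of independent centered variables bounded by $\varepsilon$, with $\mathrm{Var}\,S=1$. If $z\ge1$ and $\varepsilon z^3\to0$, then $\mathbb P(S\ge z)$ and $\mathbb P(S>z)$ are both $(1+o(1))\Psi(z)$, where $\Psi$ is the standard normal tail. Note that $(K-1)\Psi(\sqrt{2nx/K})\sim\rho_n(x)$ when $nx\to\infty$.

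### E.1 The oracle risk

**Lemma E.1.** *Suppose $(P,Q)$ is flat, $1\ll nI\le C(\log n)^b$, and the community sizes are $n/K+O(n^{3/4})$. Then the conditional oracle error is $(1+o(1))\rho_n(I)$.*

*Proof.* We have $|f|\le Cn^{-1/4}$. Taylor expansion gives $\mathbb E_Pf\approx2I$ and $\mathbb E_Qf\approx-2I$, and both variances are $\approx4I$.

Let $S_k$ be the sum of $f(A_{uv})$ over community $k$. Under $\mu_j$, the ratio $z$ of the mean of $S_j-S_k$ to its standard deviation satisfies $z^2=2nI/K+o(1)$. So each competitor beats $j$ with probability $(1+o(1))\Psi(z)$, whether or not ties are counted.

Two competitors both beat $j$ only if $2S_j-S_k-S_{k'}\le0$. The squared ratio for this sum is $\frac43z^2+o(1)$, so the event has probability $o(\Psi(z))$. Bonferroni's inequalities complete the proof. ∎

This proves the assertion about $R^*$.

### E.2 Upper bound

Let $g^\sigma$ be the vector $L(\hat P^\sigma-\hat Q^\sigma)$ with its entries clipped to $[-n^{-1/5},n^{-1/5}]$. Make three changes to the algorithm.

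- The list contains all balanced clusterings.
- The criterion is $T(\sigma)=\lambda_\sigma(1-\lambda_\sigma)\|g^\sigma\|_L^2$.
- A vote selects the cluster with the largest average of $g^\sigma(A_{uv})$.

Put $N=\binom{|V|}2$, $v_\sigma=L/(N\lambda_\sigma(1-\lambda_\sigma))$, and $e=g^\sigma-c_\sigma\delta$. With Poisson counts, the entries $e_l$ are independent. Before clipping, they have mean zero and variance $(1+O(n^{-1/4}))v_\sigma$, and they exceed $x\le1$ in absolute value with probability at most $4e^{-cx^2/v_\sigma}$.

Clipping can only reduce $|e_l|$, and it ensures $|e_l|\le1$. Hence $e_l$ is sub-Gaussian with variance proxy $Cv_\sigma$. Clipping occurs with probability at most $e^{-\sqrt n}$, so its effect on the first two moments is negligible. Sub-Gaussian concentration, Bernstein's inequality and Lemma A.2 now give, for all balanced $\sigma$,
$$|\langle e,\delta\rangle_L|\le\frac{C\sqrt{It_\sigma}}n,\qquad|\langle e,1\rangle_L|\le\frac{C\sqrt{t_\sigma}}n,$$
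$$\big|\|e\|_L^2-v_\sigma\big|\le C\frac{\sqrt{Lt_\sigma}+t_\sigma}{n^2}+Cn^{-1/4}v_\sigma.$$

Since $t_\sigma\le2n$ and $L=o(n^3I^2)$, it follows uniformly in $\sigma$ that
$$T(\sigma)=\varrho_\sigma^2\,\lambda_{\sigma_0}(1-\lambda_{\sigma_0})\|\delta\|_L^2+L/N+o(I).$$
The true clustering is on the list. By Lemma A.1, the initialization has error $o(1)$.

For $\sigma$ with error $\gamma=o(1)$, put $\zeta=\gamma^{1/4}+n^{-1/4}$. Then $t_\sigma/(n^2I)\le\zeta^2$, and the same estimates give
$$\langle g^\sigma,\delta\rangle_L=4I(1+O(\zeta)),\qquad\|g^\sigma\|_L^2=(4I+v_\sigma)(1+O(\zeta)),\tag{E.1}$$
as well as $|\langle g^\sigma,1\rangle_L|\le C\zeta\sqrt I$.

Consider the difference between the averages over the correct cluster and a competitor. Its mean is $4I(1+O(\zeta))$, and its variance is $2K(4I+v_\sigma)(1+O(\zeta))/|V|$. Its standardized summands are $O(n^{-1/5})$. By Cramér's theorem, the vote is wrong with probability at most $(1+o(1))(K-1)\Psi(z)$, where
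$$z^2=\frac{2|V|}K\cdot\frac{I^2}{I+v_\sigma/4}\,(1+O(\zeta)).$$

On the two halves, $z^2\ge cnI_{\rm eff}$. As in Step 1 of Appendix B, each $\tilde\sigma_u$ then has error at most $Ce^{-cnI_{\rm eff}}+n^{-1/4}$. For the final vote, this gives $\zeta nI_{\rm eff}\to0$ and $v_\sigma/4=w(1+O(\zeta))$. Since $x^2/(x+w)$ is increasing, $z^2\ge2nI_{\rm eff}/K-o(1)$. The risk is therefore at most $(1+o(1))\rho_n(I_{\rm eff})$, uniformly over the class.

### E.3 Lower bound

If $L\le n^{0.9}$, then $n(I_0-I_{\rm eff})\le nw\to0$. Apply Theorem 4.2 and Lemma E.1 to any flat pair with $I=I_0$.

Suppose $L>n^{0.9}$. Put
$$N_1=\frac{n^2}{2K},\quad N_2=(K-1)N_1,\quad I_1=(1+n^{-1/10})I_0,\quad\alpha_i=\frac{wN_i}{LI_1}.$$
Then $1/\alpha_1+1/\alpha_2=4I_1$. Draw $P$ and $Q$ independently from symmetric Dirichlet distributions with coordinate parameters $\alpha_1$ and $\alpha_2$.

*The prior.* Write $LP_l=G_l/\bar G$, where the $G_l$ are i.i.d. gamma variables with mean $1$ and variance $1/\alpha_1$, and $\bar G$ is their average. Represent $Q$ likewise by $G'$. Gamma tail bounds give
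$$|G_l-1|\le n^{0.01}\sqrt{I_0},\qquad|\bar G-1|\le n^{0.01}\sqrt{I_0/L},$$
and the same for $G'$. Hoeffding's inequality, applied to the truncated variables $(G_l-G'_l)^2$, yields $\|\delta\|_L^2=4I_1(1+O(n^{-1/5}))$. Hence $(P,Q)\in\mathcal P(L,I_0)$ outside a negligible event.

By Appendix D, it suffices to bound from below the Bayes error for $\sigma_0(u)$ given $A$ and the other labels.

*The posterior.* Given the network without $u$ and its labels, $P$ and $Q$ are independent Dirichlet vectors. Let $\bar P,\bar Q$ be their means. The numbers of within-community and between-community pairs are $N_i(1+O(n^{-1/4}))$. Therefore
$$L\bar P_l-1=\frac{1+O(n^{-1/4})}{1+w/I_1}\,(L\hat P^{\sigma_0}_l-1),$$
and similarly for $\bar Q$.

Bernstein's inequality gives $|L\hat P_l^{\sigma_0}-1|\le Cn^{0.01}\sqrt{I_0+w}$, and the same for $\hat Q^{\sigma_0}$. So $\bar P$ and $\bar Q$ are flat, and no entry of $g^{\sigma_0}$ is clipped. By (E.1),
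$$I(\bar P,\bar Q)\approx\frac{I_0+w}{(1+w/I_0)^2}=I_{\rm eff}.\tag{E.2}$$

*The edges at $u$.* Consider $M\asymp n$ new labels drawn from $P$, with counts $x_l$. Let $B_l$ be the posterior parameters and $B=\sum_lB_l$. Then $B\ge cn^2$ and $B_l\approx B/L$. The ratio of the predictive probability of these labels to their probability under $\bar P^{\otimes M}$ is
$$\frac{\prod_l\prod_{i=0}^{x_l-1}(1+i/B_l)}{\prod_{i=0}^{M-1}(1+i/B)}.$$

Under $\bar P^{\otimes M}$, Chernoff's bound gives $\max_lx_l\le n^{0.11}=o(B/L)$. Poissonization, truncation at this level, and Hoeffding's inequality give
$$\sum_l\binom{x_l}2\ge\frac{M^2}{2L}-n^{0.8}=(1-o(1))\frac{M^2}{2L}.$$
Both statements hold outside negligible events. The logarithm of the ratio is then at least
$$(1-o(1))\frac{M^2}{2B}-\frac{M^2}{2B}=-o(1).$$
The same argument applies to the labels drawn from $Q$.

For each value of $\sigma_0(u)$, the predictive law of the edges at $u$ is thus at least $1-o(1)$ times their law under $(\bar P,\bar Q)$, off a set that is negligible under the latter law. Every rule therefore errs with probability at least $1-o(1)$ times the oracle error for $(\bar P,\bar Q)$, less $e^{-n^c}$. By Lemma E.1 and (E.2), this is $(1-o(1))\rho_n(I_{\rm eff})$. ∎

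## F Proof of Theorem 5.1

When $nI>C_2\log n$, Step 2 of Appendix B gives exact recovery. So assume $nI\le C_2\log n$, and condition on community sizes $n/K+O(n^{3/4})$. Put $\varpi=(nI)^{-1/2}e^{-nI/K}$. The condition of the theorem is equivalent to $n\varpi\to0$.

Take $s=1/2$ in (B.4), so that $Z(0)\sim e^{-nI/K}$. Under $Y$, the variable $\Lambda$ is a sum of independent bounded terms, with mean $o(1)$ and variance of order $nI$. By the Berry–Esseen theorem, every unit interval has probability at most $C/\sqrt{nI}$. By the same theorem, $[-C_3,C_3]$ has probability at least $c/\sqrt{nI}$ for every large constant $C_3$. Hence
$$\int\min(\mu_j,\mu_k)\asymp\varpi,\qquad\mu_j(|\Lambda|\le C_3)\asymp\varpi.$$

The conditional oracle error is at most $\sum_{j<k}\int\min(\mu_j,\mu_k)$, so $R^*\le C\varpi$. If $n\varpi\to0$, Theorem 4.1(b) gives $\mathbb P(l>0)\le n\,\mathbb E\,l\to0$.

Conversely, suppose $n\varpi\ge c$ along a subsequence, and condition on $\sigma_0$. For each $u$, fix a competing community, and let $E_u$ be the event that the corresponding $|\Lambda|$ is at most $C_3$. Then $\mathbb P(E_u)\asymp\varpi$.

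Deleting the edge $uv$ from both sums and enlarging $C_3$ produces independent events that contain $E_u$ and $E_v$. Thus $\mathbb P(E_u\cap E_v)\le C\varpi^2$. The second moment inequality gives $\mathbb P(\bigcup_uE_u)\ge c'$.

On this union, some other partition has likelihood at least $e^{-C_3}$ times that of the true partition. The posterior probability of the true partition is then bounded away from one. Exact recovery would force it to tend to one in probability, so exact recovery is impossible. ∎
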